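# Sharp limits on the almost sure accuracy of jackknife type information criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** The jackknife information criterion estimates the log likelihood of a sample at the best approximating parameter, with almost sure error $O(\log\log n)$. This paper determines how much of that error any estimator can remove. The candidate model is regular, the true density ranges over a smooth finite dimensional family, and a third moment condition is imposed. It is shown that (a) the best constant in front of $\log\log n$ has a closed form, attained everywhere and improvable only on a set of lower dimension; (b) for a one-parameter candidate, this constant is half the jackknife's exactly when the maximum likelihood estimator has efficiency at least $1/2$; and (c) for a correct model, the best constant is $1/2$ and can be beaten only on a set of packing dimension zero. For correct models we also characterize the sets on which a smaller constant is possible, and give an exact series test for the attainable error.

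*Keywords:* Jackknife; Information criterion; Law of the iterated logarithm; Misspecified model; Superefficiency; Loss estimation

## 1. Introduction

An information criterion ranks candidate models by their estimated Kullback–Leibler (KL) divergence from an unknown density $g$. The closest member of a model $\{f_\theta\}$ is indexed by the maximizer $\theta_g$ of $E_g\log f_\theta$. Write $L_n(\theta)=\sum_{i\le n}\log f_\theta(X_i)$. If $\theta_g$ were known, $L_n(\theta_g)$ would assess the model without bias. Substituting the maximum likelihood estimator $\hat\theta_n$ inflates it. Lee, Babu and Rao (2012) corrected this with the jackknife statistic

$$J_n=nL_n(\hat\theta_n)-\sum_{i=1}^nL_{-i}(\hat\theta_{-i}),$$

where the subscript $-i$ indicates that $X_i$ is left out. Their criterion is $\mathrm{JIC}=-2J_n$, and their Theorem 4 states that

$$J_n=L_n(\theta_g)+O(\log\log n)\quad\text{a.s.}$$

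Nishii (1988) had obtained the same order for $L_n(\hat\theta_n)$. Lee et al. traced the error to a quadratic form in the scores. They suggested improving JIC by estimating that form, by correcting second order bias, or by adding a data dependent penalty. Each proposal produces another statistic $T_n$. We ask how small $|T_n-L_n(\theta_g)|$ can be made when all statistics are allowed.

Estimation of an unobserved random quantity of this kind is the subject of loss estimation (Lu and Berger, 1989; Lindsay and Li, 1997; Fourdrinier and Wells, 2012), which Boisbunon et al. (2014) connected with information criteria. That literature studies expected error. Iterated logarithm lower bounds for arbitrary procedures go back to Farrell (1964), and were developed for estimators by Kirichenko and Grünwald (2020) and Duchi and Haque (2024). These estimation bounds concern a nonrandom parameter, hold in the worst case, and are sharp up to constant factors. Our bounds concern a random target, have exact constants, and hold almost surely at every parameter outside a small set.

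Call an estimator *centered* if its error is $o(\log\log n)$ in probability. This includes $J_n$ and every estimator with bounded mean squared error. The table gives the main cases of our formula for $\limsup|T_n-L_n(\theta_g)|/\log\log n$, under the conditions of Section 2. In the last two rows, $g$ lies in a known smooth family, $\rho^2$ is the asymptotic efficiency of $\hat\theta_n$ in that family, and $\lambda$ is the ratio of score variance to curvature.

| Candidate model | $J_n$ | Best centered estimator | Best estimator |
|---|---|---|---|
| Correct, any dimension | $1$ | $1$ | $1/2$ |
| One parameter, $\rho^2\ge1/2$ | $\lambda$ | $\lambda\rho^2$ | $\lambda/2$ |
| One parameter, $\rho^2\le1/2$ | $\lambda$ | $\lambda\rho\sqrt{1-\rho^2}$ | $\lambda\rho\sqrt{1-\rho^2}$ |

Knowing the true family helps in estimating $\theta_g$ as soon as $\rho^2<1$. For $L_n(\theta_g)$, it does not lower the best constant until $\rho^2<1/2$.

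Several ideas are borrowed. Summing first error probabilities over scales follows Farrell (1964) and Duchi and Haque (2024). Matching a two-point modulus with a midpoint estimator comes from optimal recovery (Donoho, 1994). Bounding the set where an estimator is unusually good goes back to Le Cam (1953), and our covering argument is related to the interval narrowing argument of Vovk (2009).

Section 2 gives the conditions and two lemmas. Section 3 computes the constant of the jackknife. Section 4 proves the lower bounds, and Section 5 attains them. Section 6 gives finer results for correct models, and Section 7 discusses the consequences.

## 2. Preliminaries

Let $X_1,X_2,\ldots$ be iid random vectors with density $g_t$ relative to a $\sigma$-finite measure $\mu$, where $t$ lies in a closed ball $U\subset\mathbb R^q$. Write $P_t$ and $E_t$ for probability and expectation. The candidate model is $\{f_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R^p$ compact. The following conditions are assumed throughout, for $t$ in an open ball containing $U$.

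**(A1)** The $g_t$ define distinct distributions, and the set $\{g_t>0\}$ does not depend on $t$. On this set, $\log g_t$ is three times continuously differentiable in $t$, and $\log f_\theta$ is finite, continuous on $\Theta$, and three times continuously differentiable in its interior.

**(A2)** $E_t|\log f_\theta|<\infty$. A function $h\ge1$ with $\int h^3\sup_tg_t\,d\mu<\infty$ dominates all differences $|\log f_\theta-\log f_{\theta'}|$ and all partial derivatives of orders one to three of $\log f_\theta$ and $\log g_t$.

**(A3)** $E_t\log f_\theta$ has a unique maximizer $\theta_t$, which is interior to $\Theta$.

**(A4)** Let $\eta_t=\nabla_\theta\log f_{\theta_t}$ and $\varphi_t=\nabla_t\log g_t$. The matrices $\Lambda_t=-E_t\nabla^2_\theta\log f_{\theta_t}$, $V_t=E_t\eta_t\eta_t^T$ and $I_t=E_t\varphi_t\varphi_t^T$ are positive definite.

**Remark on (A2).** Lee et al. require only an integrable envelope. We use the third moment for strong approximation.

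For $n\ge3$ put

$$\ell_n=\log\log n,\qquad r_n=\sqrt{2\ell_n/n},\qquad Y_n(t)=L_n(\theta_t),\qquad M_n(t)=\sum_{i\le n}\log g_t(X_i).$$

**Definition 1.** An *estimator* $T$ is a sequence of real Borel functions $T_n(X_1,\ldots,X_n)$. Its constant at $t$ is the random variable

$$e_T(t)=\limsup_{n\to\infty}|T_n-Y_n(t)|/\ell_n .$$

It is *centered at $t$* if $(T_n-Y_n(t))/\ell_n\to0$ in $P_t$-probability.

By compactness and uniqueness, $\theta_t$ is continuous. By the implicit function theorem it has the continuous derivative $\dot\theta_t=\Lambda_t^{-1}E_t\eta_t\varphi_t^T$. The derivatives of $\log g_t$ and $\log f_{\theta_t}$ in a direction $u\in\mathbb R^q$ are

$$\psi_u=u^T\varphi_t,\qquad\chi_u=(\dot\theta_tu)^T\eta_t .$$

Inner products and norms of functions are taken in $L^2(g_t)$. The form

$$\langle\chi_u,\psi_{u'}\rangle=(\dot\theta_tu)^T\Lambda_t\dot\theta_tu'\tag{1}$$

is symmetric and nonnegative definite.

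**Definition 2.** For $u\ne0$ let

$$\nu(t,u)=\frac{\langle\chi_u,\psi_u\rangle}{\|\psi_u\|^2},\qquad\tau(t,u)=\frac{\|\chi_u-\nu\psi_u\|}{\|\psi_u\|},$$

$$\omega(t,u)=\begin{cases}\tau,&\tau\ge\nu,\\ (\nu^2+\tau^2)/(2\nu),&\tau<\nu,\end{cases}\qquad\omega^*(t,u)=\max(\nu,\tau)=\max(\nu,\omega).$$

For $1\le j\le q$ let $\omega_j(t)=\max_{\mathcal L}\min_{0\ne u\in\mathcal L}\omega(t,u)$, the maximum being over $j$-dimensional subspaces of $\mathbb R^q$. Define $\omega_j^*(t)$ in the same way.

The functions $\nu,\omega,\omega^*$ are continuous in $(t,u)$. Note that $\omega_1$ is the maximum over directions and $\omega_q$ is the minimum. The first lemma identifies $\omega$ as a two-point modulus.

**Lemma 1.** *Fix $t$, $u\ne0$ and $\beta>0$. Consider all $d\in\mathbb Ru$ and mean zero $x,y\in L^2(g_t)$ with $x-y=\psi_d$ and $\|x\|^2,\|y\|^2\le\beta$. The maximum of $|\langle x+y,\chi_d\rangle|$ is $2\beta\omega(t,u)$.*

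**Proof.** By scaling, take $\beta=1$ and $\|\psi_u\|=1$. The substitution $(x,y,d)\mapsto(y,x,-d)$ reverses the sign, so the absolute value may be dropped. Write $\chi_u=\nu\psi_u+\tau\zeta$, where $\zeta\perp\psi_u$ is a unit vector, or $\zeta=0$ if $\tau=0$. Write $x=a\psi_u+v$ and $y=b\psi_u+v$ with $v\perp\psi_u$, and put $w=\langle v,\zeta\rangle$. Then $a^2+w^2\le1$, $b^2+w^2\le1$, and the quantity to be maximized is

$$\Phi=\nu(a^2-b^2)+2\tau w(a-b).$$

If $\tau\ge\nu$, then

$$\Phi=(\tau+\nu)(a^2+w^2)+(\tau-\nu)(b^2+w^2)-\tau(a-w)^2-\tau(b+w)^2\le2\tau,$$

with equality at $a=w=-b=2^{-1/2}$. If $\tau<\nu$, then

$$\nu\Phi=(\nu a+\tau w)^2-(\nu b+\tau w)^2\le\nu^2+\tau^2,$$

with equality at $(a,w,b)=(\nu,\tau,-\tau^2/\nu)/\sqrt{\nu^2+\tau^2}$. This point is feasible because $|b|\le a$. In both cases $v=w\zeta$ attains the bound. □

We also need to count the scales at which a set has points near $t$.

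**Definition 3.** The *scale* of $s\ne t$ is $k(s,t)=\lfloor\log(1/|s-t|)\rfloor$. For $A\subset U$, let $S(A,t)$ be the set of positive integers of the form $k(s,t)$ with $s\in A\setminus\{t\}$, and let

$$\kappa(A,t)=\inf\Big\{b>0:\sum_{k\in S(A,t)}k^{-b}<\infty\Big\}.$$

The *window* of scale $k$ is $\Delta_k=(e^{2k}/k,\ ke^{2k}]$.

If $|s-t|\asymp r_n$ and $k=k(s,t)$, then $n\asymp e^{2k}\log k$. Hence

$$\log n\sim2k,\qquad n\in\Delta_k\ \text{ for large }n.\tag{2}$$

Let $\xi_t$ be the vector $(\eta_t,\varphi_t)$, and let $\mathcal H_t\subset L^2(g_t)$ be the span of its coordinates. Put

$$Z_n(s)=\frac1{nr_n}\sum_{i\le n}\xi_s(X_i),\qquad U_n=\{s\in U:M_n(s)\ge\max_UM_n-2\ell_n\}.$$

The linear map $x\mapsto E_t[\xi_tx]$ is injective on $\mathcal H_t$. Under $P_t$, define $z_n\in\mathcal H_t$ as the preimage of $Z_n(t)$, which exists almost surely. For $s=t+r_nu$, put $z_n(s)=z_n-\psi_u$. In expectations and inner products, $z_n$ is treated as a fixed element of $\mathcal H_t$.

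**Lemma 2.** *Fix $t\in U$. Each of the following holds $P_t$-almost surely.*

*(i) $\|z_n\|\le1+O(\log\ell_n/\ell_n)$, and the cluster set of $z_n$ is the unit ball of $\mathcal H_t$.*

*(ii) If $S$ is a given set of positive integers with $\sum_{k\in S}k^{-b}<\infty$, where $b>0$, then $\limsup\|z_n\|^2\le b$ along $n\in\bigcup_{k\in S}\Delta_k$.*

*(iii) Uniformly for $s=t+r_nu$ and $s'=t+r_nu'$ with $u,u'$ bounded,*

$$Y_n(s')-Y_n(s)=\ell_n\{\langle z_n(s)+z_n(s'),\chi_{u'-u}\rangle+o(1)\},\tag{3}$$

$$Z_n(s)=E_t[\xi_tz_n(s)]+o(1).\tag{4}$$

*(iv) $t\in U_n$ for all large $n$, and $\sup_{s\in U_n}|s-t|=O(r_n)$.*

**Proof.** We use three classical results, with $W$ a standard Brownian motion in $\mathbb R^m$.

- Partial sums of iid mean zero vectors with identity covariance and finite third moment can be realized as $W(n)+o(n^{1/3})$ a.s. (Einmahl, 1987).
- The cluster set of $W(n)/\sqrt{2n\ell_n}$ is the unit ball (Strassen, 1964).
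- For nondecreasing $\phi\to\infty$, the probability that $|W(v)|>\sqrt v\,\phi(v)$ for arbitrarily large $v$ is zero or one according as $\int^\infty\phi^me^{-\phi^2/2}\,dv/v$ converges or diverges (Kolmogorov's test; Itô and McKean, 1965, Section 4.12).

Applied to an orthonormal basis of $\mathcal H_t$, these give (i).

For (ii), fix $a>1$. The Gaussian maximal inequality gives

$$P\Big(\max_{v\le a^{j+1}}|W(v)|^2>2a^2b\,a^j\log\log a^j\Big)\le j^{-ab+o(1)}.$$

The window $\Delta_k$ meets $O(\log k)$ blocks $[a^j,a^{j+1}]$, each with $j\asymp k$. These probabilities are therefore summable over the relevant blocks. By the Borel–Cantelli lemma the limit superior is at most $a^2b$. Let $a\downarrow1$.

For (iii), use Taylor's formula, the uniform strong law for the Hessians, (1), and $nr_n^2=2\ell_n$. They give

$$Y_n(s)-Y_n(t)=\ell_n\{2\langle z_n,\chi_u\rangle-\langle\chi_u,\psi_u\rangle+o(1)\}.$$

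Subtracting two such expansions and using the symmetry of (1) proves (3). The derivative of $\xi_t$ in direction $u$ has expectation $-(\Lambda_t\dot\theta_tu,\ I_tu)=-E_t[\xi_t\psi_u]$, which gives (4) in the same way.

For (iv), $(M_n(s)-M_n(t))/n$ converges uniformly on $U$ to a continuous function that is negative for $s\ne t$. So $U_n$ shrinks to $t$. Near $t$, for some $a>0$,

$$M_n(s)-M_n(t)\le O(nr_n)|s-t|-an|s-t|^2 .$$

This gives $|s-t|=O(r_n)$ on $U_n$. There, Taylor's formula gives

$$M_n(s)-M_n(t)=\ell_n\{\|z_n\|^2-\|z_n(s)\|^2+o(1)\}\le(1+o(1))\ell_n,$$

so $t\in U_n$ eventually. □

## 3. Jackknife estimator of the log likelihood

The constant of the jackknife is a routine consequence of the law of the iterated logarithm. Let $\lambda_t$ be the largest eigenvalue of $\Lambda_t^{-1}V_t$. Let $\hat\lambda_n$ be its empirical version at $\hat\theta_n$, set to zero when undefined.

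**Theorem 1.** *For every $t\in U$, $J$ is centered at $t$, and the cluster set of $(J_n-Y_n(t))/\ell_n$ is $[0,\lambda_t]$ $P_t$-almost surely. Hence $J_n$ has constant $\lambda_t$, and $J_n-\hat\lambda_n\ell_n/2$ has constant $\lambda_t/2$.*

**Proof.** Since $\sum_iL_{-i}=(n-1)L_n$,

$$L_n(\hat\theta_n)-J_n=\sum_i\{L_{-i}(\hat\theta_{-i})-L_{-i}(\hat\theta_n)\}\ge0.$$

We have $\max_{i\le n}h(X_i)=o(n)$ a.s. By the uniform strong law, $\hat\theta_n$ and the $\hat\theta_{-i}$ therefore converge to $\theta_t$ uniformly in $i$. Also, for some $a>0$, eventually all eigenvalues of $-\nabla^2L_{-i}$ exceed $an$ on a fixed ball about $\theta_t$, for every $i$.

Since $\nabla L_{-i}(\hat\theta_n)=-\nabla\log f_{\hat\theta_n}(X_i)$, the $i$th term is at most $p\,h(X_i)^2/(2an)$. Thus $J_n=L_n(\hat\theta_n)+O(1)$ a.s., and Taylor's formula gives

$$J_n-Y_n(t)=(1+o(1))\,\ell_n\,E_t[\eta_tz_n]^T\Lambda_t^{-1}E_t[\eta_tz_n]+O(1).\tag{5}$$

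The quadratic form maps the unit ball of $\mathcal H_t$ onto $[0,\lambda_t]$, so Lemma 2(i) gives the cluster set. The central limit theorem makes (5) bounded in probability. Finally, $\hat\lambda_n\to\lambda_t$ a.s. by the uniform strong law. □

## 4. Lower bounds for arbitrary estimators

Let $\mathcal N(A,\delta)$ be the least number of sets of diameter at most $\delta$ that cover $A$. A countable union of sets satisfying $\log\mathcal N(\cdot,\delta)\le(m+o(1))\log(1/\delta)$ has packing dimension at most $m$, and hence Hausdorff dimension at most $m$ (Falconer, 2003, Chapter 3).

**Theorem 2.** *Let $T$ be any estimator and let $1\le j\le q$.*

*(a) The set of $t\in U$ with $P_t\{e_T(t)<\omega_j(t)\}>0$ has packing dimension at most $q-j$.*

*(b) The set of $t\in U$ at which $T$ is centered and $P_t\{e_T(t)<\omega_j^*(t)\}>0$ has packing dimension at most $q-j$.*

*(c) For $0<b\le1$, the set of $t\in U$ with $P_t\{e_T(t)<b\,\omega_q(t)\}>0$ is a countable union of sets satisfying $\log\mathcal N(\cdot,\delta)=O((\log(1/\delta))^b)$.*

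Two nearby parameters can both be plausible while their targets differ, and $T$ must then fail for one of them. A parameter at which $T$ is accurate can bear such failures at only a few scales. Listing those scales restricts its location.

To make this precise, fix $c,c'>0$, $\beta\in(0,1)$, an integer $n_0\ge3$, and an event $F\in\sigma(X_1,\ldots,X_{n_0})$. Let $\sigma_t$ be the first $n\ge n_0$ with $|T_n-Y_n(t)|>c\ell_n$, or $\infty$ if there is none. Let $B=B(c,c',n_0,F)$ be the set of $t\in U$ such that

$$P_t(F)\ge1/n_0,\qquad P_t(\sigma_t<\infty\mid F)\le\tfrac14,\qquad\sup_{n\ge n_0}P_t(|T_n-Y_n(t)|>c'\ell_n\mid F)\le\tfrac14.\tag{6}$$

Fix a countable algebra of finite dimensional events generating $\sigma(X_1,X_2,\ldots)$.

**Lemma 3.** *Suppose $P_t\{e_T(t)<c\}>0$, and either $c'=c$ or $T$ is centered at $t$. Then $t\in B(c,c',n_0,F)$ for some $n_0$ and some $F$ in the algebra.*

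**Proof.** For some $n_1$, the event $F_1=\{|T_n-Y_n(t)|\le c\ell_n\text{ for all }n\ge n_1\}$ has positive probability. Choose $F$ with $P_t(F\triangle F_1)\le P_t(F_1)/5$. Then $P_t(F_1^c\mid F)\le1/4$, so the first two conditions in (6) hold for large $n_0$. The third follows from the second if $c'=c$, and holds for large $n_0$ if $T$ is centered. □

Define the set of scales at which the first error is relatively likely:

$$D(t)=\{k\ge1:P_t(\sigma_t\in\Delta_k)\ge k^{-\beta}\}.$$

An integer lies in at most $1+\log K$ of the windows $\Delta_1,\ldots,\Delta_K$. Hence $\sum_{k\le K}P_t(\sigma_t\in\Delta_k)\le1+\log K$, and

$$\#(D(t)\cap[1,K])\le K^\beta(1+\log K).\tag{7}$$

**Lemma 4.** *Let $\Gamma$ be a compact subset of $U\times\{|u|=1\}$, at each point of which either $c<\beta\omega$ or $c+c'<\beta\nu$. There is $k_0$ with the following property. If $s,t\in B$ are distinct, $(s,(t-s)/|t-s|)\in\Gamma$, and $k=k(s,t)\ge k_0$, then $k\in D(s)\cup D(t)$. If $c+c'<\beta\nu$ throughout $\Gamma$, then $k\in D(t)$.*

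**Proof.** By compactness, it suffices to prove the conclusions eventually along any sequence of such pairs with $k\to\infty$ and $(s,(t-s)/|t-s|)\to(t_0,u)\in\Gamma$. We suppress the sequence index. Inner products, $\psi$ and $\chi$ refer to $t_0$.

*Choice of an intermediate law.* We choose $d=\alpha u$ with $\alpha>0$, a bounded mean zero function $x$, and $\beta'<\beta$, such that $x$ and $y=x-\psi_d$ have squared norms below $\beta'$. There are two cases.

- Case I: $c+c'<\beta\nu(t_0,u)$. Take $x=0$ and $\|\psi_d\|^2$ slightly below $\beta$. Then $|\langle x+y,\chi_d\rangle|=\nu\|\psi_d\|^2>c+c'$.
- Case II: Case I fails, so $c<\beta\omega(t_0,u)$. Lemma 1, applied with a number slightly below $\beta$, gives $|\langle x+y,\chi_d\rangle|>2c$. Interchanging $x$ and $y$ if necessary makes $\alpha$ positive. The inequalities are strict, so $x$ can be replaced by a bounded approximation.

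Choose $n$ with $\alpha r_n/|t-s|\to1$, so that $t-s=r_n(d+o(1))$ and (2) applies. Let $G$ be the law of iid observations with density

$$g_s\{1+r_n(x-E_sx)\}.$$

*Behavior at time $n$.* Recall that $E_s\varphi_s=0$ and $E_s\eta_s=0$. By Taylor's formula and dominated convergence, the means under $G$ of

$$\log\{1+r_n(x-E_sx)\},\qquad\log(g_t/g_s),\qquad\log(f_{\theta_t}/f_{\theta_s})$$

are, up to $o(r_n^2)$, equal to $r_n^2/2$ times

$$\|x\|^2,\qquad\langle2x-\psi_d,\psi_d\rangle,\qquad\langle2x-\psi_d,\chi_d\rangle,$$

respectively. Each of the three variables is bounded by $O(r_n)h$, so its sum over $n$ observations has variance $O(\ell_n)$. Take likelihood ratios on $X_1,\ldots,X_n$. Chebyshev's inequality gives, in $G$-probability,

$$\frac1{\ell_n}\log\frac{dP_s}{dG}\to-\|x\|^2,\qquad\frac1{\ell_n}\log\frac{dP_t}{dG}\to-\|y\|^2,\qquad\frac{Y_n(t)-Y_n(s)}{\ell_n}\to\langle x+y,\chi_d\rangle.\tag{8}$$

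*Behavior before the window.* Let $m=\lfloor e^{2k}/k\rfloor$. The KL divergences per observation between $G$ and $P_s$, and between $P_s$ and $P_t$, are $O(e^{-2k})$. By Pinsker's inequality, the three laws differ by $O(k^{-1/2})$ in total variation on $X_1,\ldots,X_m$.

In Case I, where $G=P_s$, put

$$F'=F\cap\{\sigma_t>m\}\cap\{|T_n-Y_n(s)|\le c'\ell_n\}.$$

In Case II, put $F'=F\cap\{\sigma_t>m,\ \sigma_s>m\}$. In either case (6) gives

$$G(F')\ge G(F)/2-o(1)\ge1/(2n_0)-o(1).$$

*Change of measure.* Let $F''$ be the part of $F'$ on which both likelihood ratios in (8) are at least $(\log n)^{-\beta'}$, and on which $|Y_n(t)-Y_n(s)|/\ell_n$ exceeds $c+c'$ in Case I or $2c$ in Case II. By (8), eventually $G(F'')\ge1/(3n_0)$.

On $F''$, the triangle inequality forces $m<\sigma_t\le n$ in Case I. In Case II it forces this for $\sigma_t$ or $\sigma_s$. So there is $v\in\{s,t\}$, with $v=t$ in Case I, such that $G(F''\cap\{\sigma_v\in\Delta_k,\ \sigma_v\le n\})\ge1/(6n_0)$. This event depends only on $X_1,\ldots,X_n$, and therefore

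$$P_v(\sigma_v\in\Delta_k)\ge\frac{(\log n)^{-\beta'}}{6n_0}\ge k^{-\beta}$$

for large $k$, by (2). Thus $k\in D(v)$. □

**Proof of Theorem 2.** In (c), take $j=q$. Let $t$ belong to the set in question. Choose rationals $c>0$ and $\beta\in(0,1)$, and a $j$-dimensional subspace $\mathcal L$ spanned by rational vectors, such that $P_t\{e_T(t)<c\}>0$ and the following holds for all unit $u\in\mathcal L$.

- In (a) and (c), $c<\beta\omega(t,u)$. Here put $c'=c$, and in (c) take $\beta<b$.
- In (b), $c+c'<\beta\omega^*(t,u)$ for some rational $c'>0$.

Let $\pi$ be the orthogonal projection onto $\mathcal L^\perp$. By continuity, the inequality persists on

$$\Gamma=U_0\times\{u:|u|=1,\ |\pi u|\le\varepsilon\},$$

where $\varepsilon>0$ is rational and $U_0\ni t$ is the intersection of $U$ with a closed ball of rational center and radius. Since $\omega^*=\max(\nu,\omega)$, Lemma 4 applies in every case. By Lemma 3, $t$ lies in $B\cap U_0$ for one of countably many choices of all these data. It remains to bound the covering numbers of one such $B\cap U_0$.

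Fix $K>k_0$, and classify its points $s$ by $D=D(s)\cap[1,K]$. By (7), there are at most $\exp\{O(K^\beta\log^2K)\}$ classes.

Consider a subset of one class with diameter at most $e^{-a}$, where $a$ is an integer in $[k_0,K]$. Let $a'$ be the least element of $D\cup\{K\}$ with $a'\ge a$. Two points $s,s'$ of the subset at distance greater than $e^{-a'}$ have scale in $[a,a')$, hence outside $D$. Lemma 4 then implies

$$|\pi(s-s')|>\varepsilon|s-s'|.$$

A volume comparison in $\mathcal L^\perp$ shows that the subset contains at most $O(e^{(q-j)(a'-a)})$ points with mutual distances greater than $e^{-a'}$. It can therefore be split into $O(e^{(q-j)(a'-a)})$ sets of diameter at most $e^{-a'-1}$. The implied constants depend only on $q$ and $\varepsilon$.

Start with $O(1)$ sets of diameter at most $e^{-k_0}$, and repeat this step with $a'+1$ in place of $a$. After at most $\#D+1$ steps the diameters are below $e^{-K}$. Multiplying the bounds and summing over classes gives

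$$\log\mathcal N(B\cap U_0,e^{-K})\le(q-j)K+O(K^\beta\log^2K).$$

Since $\beta<1$, and $\beta<b$ in (c), all three assertions follow. □

## 5. Optimal estimators

The estimators in the next theorem use knowledge of the family $\{g_t\}$.

**Theorem 3.** *(a) There is an estimator $T$ with $e_T(t)\le\omega_1(t)$ $P_t$-a.s. for every $t\in U$.*

*(b) There is an estimator $T^*$ with $P_t(T_n^*=J_n)\to1$ and $e_{T^*}(t)\le\omega_1^*(t)$ $P_t$-a.s. for every $t\in U$. In particular, $T^*$ is centered everywhere.*

*(c) If $A\subset U$ is compact, $0<\beta<1$, and $\kappa(A,t)<\beta$ for all $t\in A$, then there is an estimator with $e_T(t)\le\beta\omega_1(t)$ $P_t$-a.s. for every $t\in A$.*

**Proof.** We treat (a) and (c) together, taking $A=U$ and $\beta=1$ in (a). The ellipsoid

$$\mathcal E_s=\{E_s[\xi_sx]:x\in\mathcal H_s,\ \|x\|\le1\}$$

is the image of the Euclidean unit ball under $(E_s\xi_s\xi_s^T)^{1/2}$. It therefore varies continuously in the Hausdorff metric, even where its dimension changes. Put

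$$C_n=\{s\in U_n\cap A:\operatorname{dist}(Z_n(s),\sqrt\beta\,\mathcal E_s)\le\ell_n^{-1/4}\}.$$

Let $T_n$ be the average of the maximum and minimum of $Y_n$ over $C_n$. If $C_n$ is empty, use $U_n\cap A$ instead. If that is also empty, put $T_n=J_n$. These extrema are measurable, since the sets are compact and the defining functions are continuous in $s$ and measurable in the data.

Fix $t\in A$ and work almost surely under $P_t$. By Lemma 2(iv), (4), and the injectivity of $x\mapsto E_t[\xi_tx]$ on $\mathcal H_t$,

$$\|z_n(s)\|^2\le\beta+o(1)\quad\text{uniformly over }s\in C_n .$$

Since $z_n(s)-z_n(s')=\psi_{u'-u}$, Lemma 1 and (3) show that $Y_n$ varies over $C_n$ by at most $(2\beta\omega_1(t)+o(1))\ell_n$. Consequently,

$$|T_n-Y_n(t)|\le(\beta\omega_1(t)+o(1))\ell_n\quad\text{whenever }t\in C_n .$$

In (a), Lemma 2(i) and (iv) give $t\in C_n$ eventually.

In (c), Lemma 2(ii) and (iv) give $t\in C_n$ eventually along the windows $\Delta_k$ with $k\in S(A,t)$. Outside these windows, (2) and Lemma 2(iv) imply that $U_n\cap A$ contains $t$ and lies within $o(r_n)$ of it. The error there is $o(\ell_n)$ by (3).

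For (b), put $T_n^*=J_n$ if $|Z_n(s)|\le\ell_n^{-1/4}$ for some $s\in U_n$, and otherwise use the estimator from (a). Since $Z_n(t)=O_P(\ell_n^{-1/2})$, the first alternative has probability tending to one. When it occurs with $s=t+r_nu$, (4) gives $z_n=\psi_u+o(1)$, so $\|\psi_u\|\le1+o(1)$. By (5) and (1),

$$|J_n-Y_n(t)|/\ell_n=\langle\chi_u,\psi_u\rangle+o(1)\le\omega_1^*(t)+o(1).$$

At all other times, use $\omega_1\le\omega_1^*$. □

By Theorems 2 and 3, the optimal constant is $\omega_1$, and among centered estimators it is $\omega_1^*$. Each is achieved everywhere and can be beaten only on a set of dimension at most $q-1$.

To interpret these constants, suppose $a=\dot\theta_tu\ne0$. Put $\lambda(u)=a^TV_ta/a^T\Lambda_ta\le\lambda_t$, and let $\rho(u)$ be the correlation of $\chi_u$ and $\psi_u$. By (1),

$$\nu=\lambda(u)\rho(u)^2,\qquad\tau=\lambda(u)\rho(u)\sqrt{1-\rho(u)^2}.\tag{9}$$

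If $a=0$, both vanish. In particular, $\omega_1\le\lambda_t/2$.

**Corollary 1.** *Let $p=1$, and let $\rho_t^2=\Lambda_t^2\,\dot\theta_tI_t^{-1}\dot\theta_t^T/V_t$ be the asymptotic efficiency of $\hat\theta_n$ for $\theta_t$, with $\rho_t\ge0$. If $\rho_t^2\ge1/2$, then $\omega_1=\lambda_t/2$ and $\omega_1^*=\lambda_t\rho_t^2$. If $\rho_t^2\le1/2$, both equal $\lambda_t\rho_t\sqrt{1-\rho_t^2}$.*

**Proof.** Here $\lambda(u)=\lambda_t$, and $\rho(u)$ is the absolute correlation of $\eta_t$ and $\psi_u$, whose maximum over $u$ is $\rho_t$. By (9), both $\omega$ and $\omega^*$ are nondecreasing in $\rho(u)$. □

For example, fit $N(\theta,1)$ to a location family of Student distributions with $m>3$ degrees of freedom. Then $\rho_t^2=1-6/\{m(m+1)\}>1/2$. Even with the error distribution known, the optimal constant is that of the shifted jackknife in Theorem 1.

The next corollary addresses the setting of Lee et al., where the true density is unspecified.

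**Corollary 2.** *Suppose the conditions on $\{f_\theta\}$ in (A1)–(A4) hold with every $g_t$ replaced by a single density $g$, and let $0<\varepsilon<1/2$. There is a bounded $\mathbb R^p$-valued function $\zeta$ such that the family $g_t=(1+t^T\zeta)g$ satisfies (A1)–(A4) on a small ball $U$ about zero, with*

$$\omega_1(t)=\lambda_t/2,\qquad\omega_1^*(t)\ge(1-\varepsilon)\lambda_t\qquad(t\in U).$$

**Proof.** Take $\zeta$ bounded, with mean zero, and close to $\eta_0$ in $L^2(g)$. Its covariance is nonsingular. The expected log likelihood and its Hessian change uniformly by $O(|t|)$. For small $t$, every maximizer thus lies in a neighborhood of $\theta_0$ on which the expected log likelihood is strictly concave. This gives (A3), and the other conditions follow directly.

Let $a$ be a unit vector with $V_ta=\lambda_t\Lambda_ta$, and put $u=\dot\theta_t^{-1}a$. In the limiting case $t=0$, $\zeta=\eta_0$, we have $\dot\theta_0=\Lambda_0^{-1}V_0$, $u=a/\lambda_0$ and $\rho(u)=1$. By continuity of the matrices and compactness of the unit sphere, $\dot\theta_t$ is invertible and $\rho(u)^2\ge1-\varepsilon$ once $\zeta$ is close enough to $\eta_0$ and $U$ is small enough. Apply (9) with $\lambda(u)=\lambda_t$. □

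Thus no estimator can guarantee less than half the jackknife's constant over the bounded perturbations of $g$. No estimator centered throughout them can guarantee a fixed fraction less than one of that constant.

## 5.1. Sharpness of the exceptional set bound

Fix $0<b_0<1$, an interior point $t_0$ of $U$, and a unit vector $u$. Put $k_i=2\lceil i^{1/b_0}\rceil$ and, for large $i_0$,

$$A=\Big\{t_0+u\sum_{i\ge i_0}\epsilon_ie^{-k_i}:\epsilon_i\in\{0,1\}\Big\}.$$

Points whose digits first differ at $i$ have scale $k_i-1$ or $k_i$. Hence $\kappa(A,t)=b_0$ throughout $A$. By Theorem 3(c), the constant $\beta\omega_1$ is achievable on this uncountable set for every $\beta\in(b_0,1)$.

Coin tossing measure on $A$ gives mass at most $\exp(-aK^{b_0})$ to each set of diameter $e^{-K}$, for some $a>0$ and all large $K$. A set with $\log\mathcal N(\cdot,e^{-K})=o(K^{b_0})$ is therefore null, and countably many such sets cannot cover $A$. Letting $b_0\uparrow b$ shows that the exponent in Theorem 2(c) cannot be lowered when $\omega_1=\omega_q>0$ on $U$.

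## 6. When the candidate model is correct

Suppose now that $q=p$ and $g_t=f_t$. Then $\theta_t=t$ and $\chi_u=\psi_u$, so $\nu=\lambda_t=1$ and $\tau=0$. Hence $\omega_j=1/2$ and $\omega_j^*=1$ for every $j$.

Apply Theorem 2 with $j=q$. For any estimator, outside a set of $t$ of packing dimension zero, $e_T(t)\ge1/2$ almost surely, and $e_T(t)\ge1$ almost surely if $T$ is centered at $t$. The next theorem identifies the sets on which $1/2$ can be beaten.

**Theorem 4.** *Let the model be correct, let $A\subset U$ be arbitrary, and let $0<\gamma\le1/2$. The following are equivalent.*

*(i) Some estimator satisfies $P_t\{e_T(t)<\gamma\}=1$ for all $t\in A$.*

*(ii) Some estimator satisfies $P_t\{e_T(t)<\gamma\}>0$ for all $t\in A$.*

*(iii) $A$ is a countable union of sets $A_i$ such that $\kappa(A_i,t)<2\gamma$ for all $t\in A_i$.*

**Proof.** Clearly (i) implies (ii).

Assume (ii). By Lemma 3, countably many sets $B=B(c,c,n_0,F)$ with rational $c<\gamma$ cover $A$. For each, choose $\beta$ with $2c<\beta<2\gamma$. Since $\nu=1$, the last assertion of Lemma 4 applies with $\Gamma=U\times\{|u|=1\}$. For $t\in B$, every sufficiently large element of $S(B,t)$ thus belongs to $D(t)$. By (7), $\kappa(B,t)\le\beta<2\gamma$. The sets $A\cap B$ give (iii).

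Assume (iii). After a further countable subdivision, each $A_i$ satisfies

$$\sum_{k\in S(A_i,t)}k^{-b_i}\le m_i\qquad(t\in A_i)$$

for some rational $b_i<2\gamma$ and integer $m_i$.

The closure $\bar A_i$ satisfies the same bound with $2m_i+1$. To see this, take $t\in\bar A_i$ and finitely many scales $k\ge2$ in $S(\bar A_i,t)$. Approximate $t$, and points realizing those scales, by points of $A_i$. Each scale $k$ becomes $k$ or $k-1$, and each new scale is used at most twice.

Theorem 3(c) now gives an estimator with constant below $\gamma$ on $\bar A_i$. At time $n$, use the estimator for the first $\bar A_i$ that meets $U_n$, or $J_n$ if there is none. For $t\in A$, Lemma 2(iv) shows that the selected index is eventually the least $i$ with $t\in\bar A_i$. This proves (i). □

Finally, we refine the rate $\frac12\log\log n$ to an exact test. The comparison with the posterior distribution is in the spirit of Kirichenko and Grünwald (2020).

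**Theorem 5.** *Let the model be correct, let $w_n>0$ be nondecreasing with $w_n\to\infty$, and consider*

$$\sum_n n^{-1}w_n^{p/2}e^{-2w_n}.\tag{10}$$

*If (10) converges, then $T_n=L_n(\hat\theta_n)-w_n$ satisfies $|T_n-L_n(t)|\le w_n$ eventually, $P_t$-a.s., for every $t\in U$. If (10) diverges, then every estimator satisfies $|T_n-L_n(t)|>w_n$ infinitely often, $P_t$-a.s., for Lebesgue almost every $t\in U$.*

**Proof.** Put $R_n=L_n(\hat\theta_n)-L_n(t)\ge0$. By (A2) and the law of the iterated logarithm, $n^{-1}\nabla^2L_n=-I_t+O(r_n)$ within distance $O(r_n)$ of $t$. The strong approximation quoted in Lemma 2 then gives

$$R_n=|W(n)|^2/(2n)+o(1)\quad\text{a.s.},$$

with $W$ a $p$-dimensional Brownian motion. The oscillation of $|W(v)|^2/v$ over $[n,n+1]$ tends to zero.

Apply Kolmogorov's test with $\phi(v)^2=4w_{\lfloor v\rfloor}\mp4$. If (10) converges, then $R_n\le2w_n$ eventually, which proves the first assertion. If (10) diverges, then

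$$R_n>2w_n+1\quad\text{infinitely often, a.s.}\tag{11}$$

In the divergent case, give $t$ the uniform prior on $U$, and put

$$O_n=\{s\in U:L_n(s)\ge L_n(\hat\theta_n)-1\}.$$

Almost surely, $t$ is interior and $O_n$ eventually contains a ball of radius proportional to $n^{-1/2}$. Strong concavity near $t$ and the uniform strong law elsewhere give

$$\int_U\exp\{L_n(s)-L_n(\hat\theta_n)\}\,ds=O(n^{-p/2}).$$

So the posterior probability of $O_n$ has a positive limit inferior.

Let $F_m$ be the event, in the joint space of $t$ and the data, that $|T_n-L_n(t)|\le w_n$ for all $n\ge m$. Since $t=\lim\hat\theta_n$ a.s., this event is determined by the data up to a null set. By Lévy's zero–one law, its conditional probability given $X_1,\ldots,X_n$ tends to one almost surely on $F_m$.

On $F_m$, the posterior probability of $\{s:|T_n-L_n(s)|\le w_n\}$ therefore tends to one, and this set eventually meets $O_n$. It also contains $t$, so $R_n\le2w_n+1$ eventually. By (11), $F_m$ has probability zero. Take the union over $m$ and apply Fubini's theorem. □

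In particular, the error bound $\frac12\log\log n+a\log\log\log n$ is attainable throughout $U$ if and only if $a>(p+2)/4$. The dimension of a correct model first appears in the second term.

## 7. Discussions

Under (A1)–(A4), the order $\log\log n$ found by Lee et al. (2012) cannot be improved throughout a correct model, or when the true density is unspecified. In both settings the constant can be halved and no further. Halving it requires giving up centering. A second order bias correction that changes $J_n$ by $O_P(1)$ remains centered, so it cannot guarantee any fixed proportional reduction.

Theorems 2–4 also apply to estimation of the quadratic term in their expansion (17),

$$Q_n=\frac1{2n}\sum_{i\ne j}\eta_t(X_i)^T\Lambda_t^{-1}\eta_t(X_j).$$

By (5), $J_n-Y_n(t)=Q_n+o(\ell_n)$ a.s. An estimator $\hat Q_n$ of $Q_n$ thus has the same constant as the estimator $J_n-\hat Q_n$ of $Y_n(t)$. Likewise, $n$ times the excess KL divergence of $f_{\hat\theta_n}$ over $f_{\theta_t}$ equals $Q_n+o(\ell_n)$ by Taylor's formula. The same constants therefore govern almost sure estimation of the loss of the fitted model.

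These results concern the accuracy of the value of a criterion. They do not preclude consistent model selection, for which a deliberately large penalty can be useful.

Theorems 4 and 5 are proved only for correct models. Under misspecification, Lemma 4 does not always determine which of two nearby parameters bears the error. This is enough for the optimal constant and the dimension bounds, but an exact description of the exceptional sets remains open.
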